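# On the mean density of states of α-ensembles over local fields and an application to the real eigenvalues of random Jacobi matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Jacobi α-ensemble when its Beta variables range over a whole local field $F$, either $\mathbb R$ or a finite extension of $\mathbb Q_p$. The matrix is no longer self-adjoint, and its eigenvalues spread over the finite extensions of $F$. For parameters $a,b,\alpha>0$ with $a+b+2\alpha<1$, we prove that every finite extension is generated by a positive proportion of the eigenvalues, and we compute the limiting density in each of them. Over $\mathbb R$ the proportion of non-real eigenvalues is an explicit trigonometric product. The proof uses a tridiagonal model for the Selberg integral over $F$ at high temperature.

As an application we treat real tridiagonal matrices whose diagonal entries and off-diagonal products form two independent i.i.d. sequences, with densities in $L^{1+\varepsilon}$ and a finite moment of positive order. Their proportion of real eigenvalues converges almost surely, and their density of states is absolutely continuous on the real line and off it. For Gaussian entries the limiting proportion is positive.

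## 1 Introduction

Let $F$ be $\mathbb R$ or a finite extension of $\mathbb Q_p$. In the second case $\mathcal O$ is its ring of integers and $q$ the size of its residue field. Let $dx$ be Lebesgue measure, or the Haar measure giving mass one to $\mathcal O$. The absolute value is normalized by $d(yx)=|y|\,dx$ and extended to an algebraic closure $\bar F$.

For $r,r'>0$ with $r+r'<1$, let $\mathrm{Beta}_F(r,r')$ be the law on all of $F$ with density
$$\frac{|x|^{r-1}|1-x|^{r'-1}}{B_F(r,r')},\qquad B_F(r,r')=\frac{\Gamma_F(r)\Gamma_F(r')}{\Gamma_F(r+r')}.$$
Here $\Gamma_F$ is the gamma function of $F$, recalled in Appendix A. The second formula also defines $B_F$ for other arguments. We consider the $N\times N$ matrix
$$J=\begin{pmatrix}1\\ t_1&1\\ &\ddots&\ddots\\ &&t_{N-1}&1\end{pmatrix}\begin{pmatrix}s_1&1\\ &s_2&\ddots\\ &&\ddots&1\\ &&&s_N\end{pmatrix},\qquad \begin{aligned}s_n&=u_n(1-v_{n-1}),\\ t_n&=v_n(1-u_n),\end{aligned}$$
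where $v_0=0$ and the other variables are independent, with the laws in Table 1.

| | $u_n$, $1\le n\le N$ | $v_n$, $1\le n<N$ |
|---|---|---|
| α-ensemble | $\mathrm{Beta}_F(a+\alpha,\ b+\alpha)$ | $\mathrm{Beta}_F(\alpha,\ a+b+\alpha)$ |
| β-ensemble, $\theta=\beta/2$ | $\mathrm{Beta}_F(a+(N-n)\theta,\ b+(N-n)\theta)$ | $\mathrm{Beta}_F((N-n)\theta,\ a+b+(N-n-1)\theta)$ |

*Table 1. The Jacobi α- and β-ensembles over $F$.*

Unless stated otherwise,
$$a,b,\alpha>0,\qquad c:=1-a-b-2\alpha>0,\qquad 0<N\theta\le\alpha. \tag{1.1}$$
Derivatives in $\alpha$ are taken at fixed $a$ and $b$. If the usual Beta laws on $(0,1)$ are used instead, the first row is conjugate to the Jacobi α-ensemble of Mazzuca [16], whose $a+1,b+1$ are our $a,b$.

Some notation is needed for the statements. The letter $K$ always denotes a finite extension of $F$ inside $\bar F$. For $z\in\bar F$, let $f_z$ be its monic minimal polynomial and $d=d(z)$ its degree. A function $h$ on $\bar F$ is called Borel if it is Borel on each $K$. The empirical spectral distribution of a matrix with eigenvalues $\lambda_1,\dots,\lambda_N\in\bar F$ is
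$$\nu^{(N)}(h)=\frac1N\sum_{j=1}^Nh(\lambda_j).$$
The mean density of states $\bar\nu$ is the limit of its expectation.

Our reference measure on $\bar F$ is $\sigma=\sum_K\sigma_K$, where $\sigma_K$ is the following Haar measure on $K$. For $F=\mathbb R$ we take $\sigma_{\mathbb R}=2\,dx$ and $\sigma_{\mathbb C}=4\pi\,dx\,dy$. In the $p$-adic case we take
$$\sigma_K(\mathcal O_K)=|D_K|\,\frac{1-q_K^{-1}}{\log q_K},$$
where $D_K$ is the discriminant of $K/F$ and $q_K$ is the size of the residue field of $K$.

Finally set
$$Z_\alpha=B_F(a+\alpha,b+\alpha)\,B_F(\alpha,a+b+\alpha),\qquad \Phi_\alpha(z)=\mathbb E\,\big|f_z(J)_{11}\big|^{-\alpha},$$
with $J$ an α-ensemble of any size $N\ge d$. The entry $f_z(J)_{11}$ involves only the first $d$ of the variables $u_1,v_1,u_2,\dots$, so $\Phi_\alpha(z)$ is a $d$-fold integral of Euler type. For example, $\Phi_\alpha(x)=\mathbb E|u_1-x|^{-\alpha}$ for $x\in F$.

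**Theorem 1.1.** *Consider the α-ensemble over $F$ under (1.1). For each bounded Borel function $h$ on $\bar F$, almost surely $\nu^{(N)}(h)\to\bar\nu_\alpha(h)$, where $\bar\nu_\alpha$ is the probability measure*
$$d\bar\nu_\alpha(z)=\partial_\alpha\rho_\alpha(z)\,d\sigma(z),\qquad \rho_\alpha(z)=\frac{|f_z(0)|^{a-1}\,|f_z(1)|^{b-1}}{Z_\alpha^{\,d(z)}\,\Phi_\alpha(z)^2}. \tag{1.2}$$
*For every $K$, the limiting proportion of eigenvalues that generate $K$ is positive. In the $p$-adic case the limiting proportion of eigenvalues of degree $d$ is $O(d^3(1+1/q)^{-d})$.*

In particular, the characteristic polynomial has a number of irreducible factors of order $N$. Formula (1.2) can be evaluated further.

**Theorem 1.2.** *Assume (1.1).*

*(a) Let $F=\mathbb R$ and write $\hat x=\pi x/2$. The limiting proportion of non-real eigenvalues is*
$$1-\bar\nu_\alpha(\mathbb R)=\frac{2\sin\hat c\,\sin\hat\alpha\,\sin(\hat a+\hat\alpha)\,\sin(\hat b+\hat\alpha)\,\sin(\hat a+\hat b+\hat\alpha)}{\cos\hat a\,\cos\hat b\,\cos^2\hat c}. \tag{1.3}$$
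*With principal branches, define*
$$U(z)=\frac{B_{\mathbb R}(a,b+\alpha)}{B_{\mathbb R}(a+\alpha,b+\alpha)}\,{}_2F_1(\alpha,\alpha+c;1-a;z),$$
$$V(z)=\frac{B_{\mathbb R}(a+\alpha,1-\alpha)}{B_{\mathbb R}(a+\alpha,b+\alpha)}\,z^a\,{}_2F_1(a+\alpha,1-b-\alpha;1+a;z).$$
*Then $\Phi_\alpha=U+V$ on $(0,1)$, and for $\operatorname{Im}z>0$*
$$\Phi_\alpha(z)=|U+V|^2+2\tan\hat a\,\operatorname{Im}(\bar UV). \tag{1.4}$$

*(b) Let $F$ be $p$-adic, let $\eta(r)=(1-q^{-1})/(q^r-1)$, and put*
$$\Lambda=\frac{\Gamma_F(a+\alpha)\Gamma_F(b+\alpha)\Gamma_F(c+\alpha)}{\Gamma_F(\alpha)},\qquad I_0=\frac{q-3}{q}+\eta(1-\alpha)+\sum_{e=a,b,c}\eta(e+\alpha).$$
*The limiting proportion of eigenvalues in $F$ is the $\alpha$-derivative of*
$$\frac{(q-1)\Lambda}{q^2\log q}\left[\frac{q-2}{I_0^2}+(q-1)\sum_{e=a,b,c}\ \sum_{k\ge1}\frac{q^{-ke}}{\big(I_0-(1-q^{-ke})B_F(e+\alpha,1-\alpha)\big)^2}\right]. \tag{1.5}$$

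Formula (1.3) extends to $a=b=0$ (Section 3.2). For instance, if all the $u_n$ and $v_n$ have density proportional to $|x(1-x)|^{-2/3}$ on $\mathbb R$, then in the limit exactly $11/12$ of the eigenvalues are real.

For self-adjoint matrices, Spohn [21] and Mazzuca [16] obtained the density of states of an α-ensemble as the $\alpha$-derivative of a high temperature β-ensemble. They used the tridiagonal models of [7, 9, 15]. Guionnet and Memin [14] compared the two kinds of matrices at the level of large deviations. In that setting all eigenvalues lie in the ground field.

For dense models few eigenvalues do. A real Gaussian matrix has about $\sqrt{2N/\pi}$ real eigenvalues [8]. The expected number of roots of a Haar random $p$-adic polynomial in a fixed extension stays bounded as the degree grows [5].

Non-Hermitian random Jacobi matrices have been studied in physics; see [2, 6, 10]. Goldsheid and Khoruzhenko [13] proved that their spectral distributions converge weakly to a log-Hölder continuous limit. Weak convergence cannot distinguish a real eigenvalue from a nearly real one, so it does not count real eigenvalues. Complex tridiagonal β-ensembles of a different kind appear in [1, 17]. We know of no earlier exact formula for the proportion of real eigenvalues of a sign-indefinite random Jacobi matrix, or for a $p$-adic density of states.

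Our proof has three steps.

1. We show that the characteristic polynomial of the β-ensemble has as its density the integrand of the Selberg integral over $F$, evaluated by Fu and Zhu [11].
2. We deduce that it is very unlikely for many eigenvalues to fall in a set of small $\sigma$-measure, and we transfer this bound to other tridiagonal matrices by Hölder's inequality. This lets us pass from logarithmic potentials to arbitrary Borel test functions. It replaces the moment method of [16], since our entries have no integer moments.
3. We compute the high temperature limit through a Markov–Krein identity over $F$. The role of the classical identity at high temperature was pointed out by Nakano, Trinh and Trinh [18].

The second step does not require the other matrix to be solvable. In Section 4 we apply it to general i.i.d. tridiagonal matrices, under the density and moment assumptions of Section 2.

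## 2 Preliminary results

Put $\langle z\rangle=\sqrt{1+|z|^2}$ in the real case and $\langle z\rangle=\max(1,|z|)$ in the $p$-adic case, so that $|z-w|\le\langle z\rangle\langle w\rangle$. A *point* is a complex number in the real case. In the $p$-adic case it is an element of any valued field containing $\bar F$. Constants $C$ never depend on $N$.

The characteristic polynomial $P_N$ of a tridiagonal matrix depends only on the diagonal entries $A_n$ and on the products $B_n$ of the entries $(n,n+1)$ and $(n+1,n)$. For $J$ these are $A_n=s_n+t_{n-1}$ and $B_n=s_nt_n$, with $t_0=0$. We use two systems of *coordinates* $(X_1,\dots,X_{2N-1})$:
$$(A_1,B_1,A_2,\dots,A_N)\qquad\text{or}\qquad(u_1,v_1,u_2,\dots,u_N).$$
In the second system, expansion of the determinant gives
$$P_N(z)=\sum_S(-1)^{|S|}z^{N-|S|}\prod_{\zeta\in S}\zeta, \tag{2.1}$$
where $S$ runs over the subsets of the list $(s_1,t_1,s_2,\dots,s_N)$ without two consecutive terms.

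In both systems $P_N$ is affine in each coordinate, and
$$|P_N(z)|\le C_0^N\langle z\rangle^N\prod_j\langle X_j\rangle, \tag{2.2}$$
with $C_0=1$ in the $p$-adic case. Setting $X_{2n}=0$ turns $P_N$ into $P^LP^R$. Here $P^L$ and $P^R$ are the characteristic polynomials built from the coordinates before and after $X_{2n}$.

A random variable $X\in F$ is *regular* if it has a density $\varphi$ with
$$\int\varphi^{1+\varepsilon}dx+\mathbb E|X|^\varepsilon\le M$$
for some $\varepsilon,M>0$. For a family of variables, $\varepsilon$ and $M$ are understood to be common. The laws $\mathrm{Beta}_F$ are regular, locally uniformly in their parameters. An ensemble is *homogeneous* if its coordinates are independent and regular and the law of $X_j$ depends only on the parity of $j$.

**Lemma 2.1.** *If $X$ is regular, there are $\tau,C>0$, depending only on $F,\varepsilon,M$, such that for all points $\xi_0,\xi_1$, not both zero,*
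$$\mathbb E\left(\frac{|\xi_0+\xi_1X|}{\max(|\xi_0|,|\xi_1|)}\right)^{\pm\tau}\le C.$$

*Proof.* Normalize the maximum to be 1. The ratio is at most $1+|X|$. For $t<1/2$, consider the event $|\xi_0+\xi_1X|\le t$. If $|\xi_1|\ge\sqrt t$, it confines $X$ to a set of measure at most $2\sqrt t$. Otherwise it forces $|X|\ge1/(2\sqrt t)$. By the Hölder and Markov inequalities, its probability is bounded by a constant times a positive power of $t$. ∎

**Lemma 2.2.** *Let the coordinates be independent with densities, and let $z$ be a point.*

*(a) If the coordinates are regular, then for some $\tau>0$*
$$\mathbb E|P_N(z)|^{-\tau}\le e^{CN},\qquad \mathbb E|P_N(z)|^{\tau}\le e^{CN}\langle z\rangle^{\tau N}.$$
*In particular $\mathbb E\big|\log|P_N(z)|\big|\le N(C+\log\langle z\rangle)$. These bounds also hold uniformly for the β-ensembles with $N\theta\le\alpha$ and the $\alpha'$-ensembles with $0<\alpha'\le\alpha$.*

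*(b) If the coordinates are regular, then $\big\|\log|P_N(z)|-\mathbb E\log|P_N(z)|\big\|_4\le C\sqrt N$.*

*(c) If $X_{2n-1},X_{2n},X_{2n+1}$ are regular, then*
$$\Big\|\log\Big|\frac{P_N(z)}{P^L(z)P^R(z)}\Big|\Big\|_4\le C,$$
*uniformly for $z$ bounded away from $0$ and $1$.*

*Proof.* (a) The positive moment follows from (2.2). For the negative one, apply Lemma 2.1 successively to $X_1,X_3,\dots,X_{2N-1}$. This leaves the coefficient of their product in $P_N$, which is $\pm1$ in the first system and $\pm\prod(1-v_n)$ in the second.

In the two families of the last sentence the $u_n$ are uniformly regular. The $v_n$ need not be, but $B_F\ge1$ on its domain of convergence. This gives $\mathbb E|v_n|^\tau+\mathbb E|1-v_n|^{-\tau}\le C$, which is all we used.

(b) By Lemma 2.1, $\log|P_N(z)|$ is within bounded $L^4$ distance of a variable that does not depend on $X_j$. Its martingale differences are therefore bounded in $L^4$, and Burkholder's inequality applies.

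(c) In the first system,
$$\frac{P_N}{P^LP^R}=1-B_n\,\frac{\partial_{A_n}P^L}{P^L}\,\frac{\partial_{A_{n+1}}P^R}{P^R}.$$
In the second system put
$$\ell=\frac{P^L|_{u_n=0}}{P^L},\qquad \ell'=\frac{u_{n+1}}{z-1}\,\frac{P^R|_{u_{n+1}=1}}{P^R}.$$
By (2.1), the terms of $P^R$ containing $s_{n+1}$ add up to $-\ell'P^R$. In $P_N$ they acquire the factor $1-v_n$. Adding the terms that contain $t_n$, we get
$$\frac{P_N}{P^LP^R}=1+v_n\Big(\ell'-\frac{1-u_n}{z}\,\ell\,(1+\ell')\Big).$$
In both systems, Lemma 2.1 for $X_{2n\pm1}$ bounds the moments of the positive part of the logarithm. The same lemma for $X_{2n}$, with $\xi_0=1$, bounds those of the negative part. ∎

**Corollary 2.3.** *Let $z\ne0,1$ be a point.*

*(a) For a homogeneous ensemble, $N^{-1}\log|P_N(z)|$ converges almost surely and in mean to a constant $L(z)$. We have $|L(z)|\le C+\log\langle z\rangle$, and $L(z)\to\infty$ as $|z|\to\infty$. If $F=\mathbb R$, then $L$ is continuous on $\mathbb C\setminus\{0,1\}$. For Beta coordinates, $L(z)$ is continuous in their four parameters.*

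*(b) Write $L_\alpha$ for this function in the α-ensemble, and put $G_\alpha=\int_0^\alpha L_{\alpha'}\,d\alpha'$. For the β-ensemble with $N\theta\to\alpha$, we have $\theta\log|P_N(z)|\to G_\alpha(z)$ in mean, and*
$$\mathbb E|P_N(z)|^{k\theta}\to e^{kG_\alpha(z)}\qquad\text{for every }k\in\mathbb R. \tag{2.3}$$

*Proof.* (a) By Lemma 2.2(c), $\mathbb E\log|P_N(z)|$ is additive in $N$ up to a bounded error. Hence its ratio to $N$ has a limit $L(z)$, and
$$\big|L(z)-k^{-1}\mathbb E\log|P_k(z)|\big|\le C/k. \tag{2.4}$$
Lemma 2.2(b) and the Borel–Cantelli lemma give the convergence. The bound on $L$ is Lemma 2.2(a), and the case $k=1$ of (2.4) gives the growth at infinity.

For fixed $k$, the expectation in (2.4) is continuous in the parameters, and in $z\in\mathbb C$, by uniform integrability. Since (2.4) is locally uniform, $L$ is continuous too.

(b) Cut the matrix at $n=\lfloor(1-\delta)N\rfloor$ using Lemma 2.2(c). The right piece is a β-ensemble of size $N-n$, and contributes $O(\delta)$ in mean by Lemma 2.2(a). The left piece has uniformly regular coordinates, so by Lemma 2.2(b) only its expectation matters.

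Cut the left piece into blocks of length $k$. The parameters of a block near position $(1-x)N$ approach those of the $\alpha x$-ensemble, uniformly in $x\in[\delta,1]$. Let $N\to\infty$, then $k\to\infty$ using (2.4), and then $\delta\to0$. This proves the convergence in mean. Lemma 2.2(a) and Jensen's inequality bound every exponential moment of $\theta\log|P_N(z)|$ for large $N$, and (2.3) follows. ∎

## 3 Proof of the main result

We begin with the law of the β-ensemble. Monic polynomials of a given degree carry the Haar measure of their coefficients. For squarefree monic $P$ put
$$W(P)=|P(0)|^{a-1}|P(1)|^{b-1}|\operatorname{disc}P|^{\theta-1/2}\prod_{f\mid P}\Gamma_{F[x]/(f)}(\theta),$$
where the product runs over the irreducible factors. Let $\mathcal Z_N$ be the product of the $2N-1$ Beta normalizations in the second row of Table 1. Put $S_N=\Gamma_F(N\theta)\mathcal Z_N$ and $S_0=\mathcal Z_0=1$.

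**Proposition 3.1.** *In the β-ensemble, $P_N$ has density $W/S_N$. Moreover, for $z\in\bar F$ of degree $d$,*
$$\mathbb E\,|f_z(J)_{11}|^{-N\theta}=\mathbb E\,|P_N(z)|^{-d\theta}. \tag{3.1}$$

*Proof.* Write $P=P_N$. Let $Q$ and $Q_2$ be the characteristic polynomials after deleting the first one and the first two rows and columns. Then $P=(x-A_1)Q-B_1Q_2$. By Euclid's algorithm, $(A,B)\mapsto(P,Q)$ is a bijection between sets of full measure. At fixed $Q$, the map $(A_1,B_1,Q_2)\mapsto P$ has Jacobian $|B_1|^{N-2}$. Induction gives
$$dP\,dQ=\prod_n|B_n|^{N-n-1}dA\,dB,\qquad|\operatorname{Res}(P,Q)|=\prod_n|B_n|^{N-n}.$$
The map $(u,v)\mapsto(A,B)$ is triangular and birational, with
$$\frac{dA\,dB}{\prod|B_n|}=\prod_{n<N}\frac{|1-v_n|}{|v_n|}\,du\,dv.$$
Also $|P(0)|=\prod|u_n|\prod|1-v_n|$. The substitution $u_n\mapsto1-u_n$ sends $A_n$ to $1-A_n$ and fixes $B_n$, so $|P(1)|=\prod|1-u_n|\prod|1-v_n|$. Comparing exponents with Table 1, the law of the β-ensemble is
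$$\frac{|P(0)|^{a-1}|P(1)|^{b-1}}{\mathcal Z_N}\prod_n|B_n|^{(N-n)\theta-1}dA\,dB=\frac{|P(0)|^{a-1}|P(1)|^{b-1}}{\mathcal Z_N}|\operatorname{Res}(P,Q)|^{\theta-1}dP\,dQ. \tag{3.2}$$
Since $Q/P$ is the corner entry of the resolvent, $f(J)_{11}=\sum_jf(\lambda_j)Q(\lambda_j)/P'(\lambda_j)$ for every polynomial $f$. Integrate (3.2) over $Q$ by Lemma A.1, with $f=1$ and with $f=f_z$. For the latter, note that $|\operatorname{Res}(P,f_z)|=|P(z)|^d$, because conjugates have equal absolute values. ∎

Define the weight
$$\omega(z)=\big(|z|^{a-1}|1-z|^{b-1}\langle z\rangle^{2\alpha}\big)^{d(z)}.$$
By Lemma A.2, the points of degree $d$ have $\omega\sigma$-measure at most $Cd$. The next lemma is what allows us to count eigenvalues lying exactly in a given field.

**Lemma 3.2.** *For every $\delta>0$ there is $t>0$ such that, for all $N$ and all Borel sets $E\subset\bar F$,*
$$\int_Ee^{t\,d(z)}\omega\,d\sigma\le1\quad\Longrightarrow\quad\mathbb P\big(\nu^{(N)}(E)>\delta\big)\le e^{-N}.$$
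*This holds for the β-ensemble with $N\theta=\alpha$. It also holds for all ensembles with independent regular coordinates, with $t$ depending on them only through $\varepsilon$ and $M$.*

*Proof.* Take first the β-ensemble. If $P=f_1\cdots f_k$, then $dP=\prod_{i<j}|\operatorname{Res}(f_i,f_j)|\prod df_i$. Consequently
$$W(P)\,dP=\prod_{i<j}|\operatorname{Res}(f_i,f_j)|^{2\theta}\prod_iW(f_i)\,df_i. \tag{3.3}$$
Let the $f_i$ be irreducible, of degree $d_i$ and with a root $z_i$. Bound each resultant by $(\langle z_i\rangle\langle z_j\rangle)^{d_id_j}$, use (A.2) and (A.3), and drop the constraint on the total degree. Since $S_N\ge\Gamma_F(\alpha)$, summing over $k$ gives, for any $H\ge0$,
$$\mathbb E_\beta\prod_{f\mid P_N}H(f)\le C\exp\Big(\frac1\theta\int\frac{H(f_z)}{d(z)}\,\omega\,d\sigma\Big).$$
Choose $H(f)=2^{-\deg f}$, multiplied by $e^{t\deg f}$ if $f$ has a root in $E$. Put $Y=\exp(tN\nu^{(N)}(E))$. Under the hypothesis on $E$ we obtain
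$$\mathbb E_\beta Y\le C\,2^N\exp\Big(\frac N\alpha\Big[1+\int2^{-d(z)}\omega\,d\sigma\Big]\Big)\le e^{C_1N},$$
where $C_1$ depends neither on $t$ nor on $E$.

Now let $g$ be the joint density of independent regular coordinates, and $g_\beta$ the density of the β-ensemble in the same system. We have $\mathcal Z_N\le C^N\prod_{j<N}(j\theta)^{-1}\le e^{CN}$. By Table 1, or by (3.2) and (2.2),
$$g_\beta\ge e^{-CN}\prod_j\langle X_j\rangle^{-3}.$$
With $\tau=\varepsilon/6$, independence and the Cauchy–Schwarz inequality give $\mathbb E(g/g_\beta)^\tau\le e^{CN}$. By Hölder's inequality,
$$\mathbb E\,Y^{\frac{\tau}{1+\tau}}\le(\mathbb E_\beta Y)^{\frac\tau{1+\tau}}\big(\mathbb E(g/g_\beta)^\tau\big)^{\frac1{1+\tau}}\le e^{C_2N},$$
with $C_2$ again independent of $t$ and $E$. In both cases Markov's inequality gives the claim for large $t$. ∎

**Proposition 3.3.** *Let $h$ be bounded, Borel, and zero outside some $K$.*

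*(i) For a homogeneous ensemble, $\nu^{(N)}(h)$ converges almost surely to a constant $\bar\nu(h)$.*

*(ii) For Beta coordinates, $\bar\nu(h)$ is continuous in their four parameters.*

*(iii) Write $\bar\nu_\alpha$ for the limit in the α-ensemble. For the β-ensemble with $N\theta=\alpha$,*
$$\alpha\,\mathbb E\,\nu^{(N)}(h)\to\int_0^\alpha\bar\nu_{\alpha'}(h)\,d\alpha'.$$

*The limits in (i) define a measure $\bar\nu$ that is absolutely continuous with respect to $\sigma$.*

*Proof.* Call a bounded Borel function on $\bar F$ *good* if it satisfies (i)–(iii). Good functions form a vector space. Suppose that $h_k$ are good and uniformly bounded, that $h$ is bounded, and that
$$\int|h_k-h|\,e^{t\,d(z)}\omega\,d\sigma\to0\qquad\text{for every }t. \tag{3.4}$$
Then $h$ is good. Indeed, for large $k$ Lemma 3.2 applies to $\{|h_k-h|>\delta\}$. It gives $\limsup_N\nu^{(N)}(|h_k-h|)\le C\delta$, almost surely and in expectation. Hence $\bar\nu(h_k)$ converges, locally uniformly in the parameters, which proves (i) and (ii). Property (iii) follows by bounded convergence.

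*The real case.* For $h\in C_c^\infty(\mathbb C)$,
$$\nu^{(N)}(h)=\frac1{2\pi N}\int\Delta h(z)\log|P_N(z)|\,dx\,dy. \tag{3.5}$$
The expectations converge by Corollary 2.3 and Lemma 2.2(a). The fluctuations are $O(N^{-1/2})$ in $L^4$ by Lemma 2.2(b). So $h$ is good. Since $\omega\sigma$ is a finite Borel measure on $\mathbb C$, every bounded Borel function is a limit of such functions in the sense of (3.4).

*The $p$-adic case.* For $z_0\in\bar F$ and $r>0$, the Gauss norm of the disc of centre $z_0$ and radius $r$ provides a point $\zeta$ with $|\zeta-\lambda|=\max(|z_0-\lambda|,r)$ for all $\lambda\in\bar F$. By Corollary 2.3, for $r<r'$ the function
$$\lambda\mapsto\frac{\log\max(|\lambda-z_0|,r')-\log\max(|\lambda-z_0|,r)}{\log(r'/r)}$$
is good. It takes values in $[0,1]$, equals 1 for $|\lambda-z_0|\le r$, and vanishes for $|\lambda-z_0|\ge r'$.

Let $E$ be a ball of $K$ and $\varpi$ a uniformizer of $K$. Take $r=|\varpi|^k$ and $r'=|\varpi|^{k-1}$. Let $h_k$ be the sum of the above functions over representatives $z_0$ of the $O(r^{-[K:F]})$ balls of radius $r$ in $E$. Their supports are disjoint. Thus $0\le h_k\le1$, and $h_k=1_E$ on $K$. Also $h_k\to1_E$ pointwise on $\bar F$.

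By dominated convergence, each fixed degree contributes $o(1)$ to (3.4). By Lemma A.2, the degrees $d\ge d_0:=2[K:F]/\min(a,b)$ contribute at most
$$C\,r^{-[K:F]}\sum_{d\ge d_0}d\,e^{td}\,(r')^{d\min(a,b)},$$
which tends to 0. So $1_E$ is good. Step functions are dense in $L^1(K,\omega\sigma)$, and a second use of (3.4) covers all bounded Borel functions on $K$.

Finally, Lemma 3.2 shows that $\bar\nu(E)\to0$ when $E\subset K$ and $\int_E\omega\,d\sigma\to0$. This gives countable additivity and absolute continuity. ∎

It remains to compute the high temperature limit. In the real case we set $q=1$ in the estimates.

**Lemma 3.4.** *For $z\in\bar F\setminus\{0,1\}$ of degree $d$ we have $\Phi_\alpha(z)=e^{-dG_\alpha(z)}$. Hence*
$$\rho_\alpha=R_\alpha^{\,d},\qquad R_\alpha(z):=Z_\alpha^{-1}|z|^{a-1}|1-z|^{b-1}e^{2G_\alpha(z)}. \tag{3.6}$$
*For the β-ensemble with $N\theta=\alpha$, the measures $\alpha\,\mathbb E\,\nu^{(N)}$ converge to $\rho_\alpha\sigma$ in total variation. Locally uniformly in $\alpha$,*
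$$\rho_\alpha\le C\,d\,(1+1/q)^{-d}\,\omega. \tag{3.7}$$

*Proof.* Let $\theta=\alpha/N$. By (2.3), the right side of (3.1) tends to $e^{-dG_\alpha(z)}$. Up to a convergent normalization, the left side is the integral over $F^d$ of $|f_z(J)_{11}|^{-\alpha}$ against a weight $w_\theta$ whose logarithm is affine in $\theta$. This integral is finite for $\theta=0$ by Fatou's lemma, and for $\theta_0=\alpha/N_0$ with $N_0$ large. Since $w_\theta\le w_0+w_{\theta_0}$ for $\theta\le\theta_0$, dominated convergence shows that the left side tends to $\Phi_\alpha(z)$.

Next apply (3.3) to the splitting of $P_N$ into $f_z$ and its cofactor. By (A.2), the density of $\alpha\,\mathbb E\,\nu^{(N)}$ with respect to $\sigma$ is, for $d\le N$ and $K=F(z)$,
$$\rho^{(N)}(z)=\frac{S_{N-d}}{S_N}\cdot\frac{\theta\,\Gamma_K(\theta)\,|\operatorname{disc}f_z|^\theta}{\kappa_K}\cdot|f_z(0)|^{a-1}|f_z(1)|^{b-1}\cdot\mathbb E|P_{N-d}(z)|^{2d\theta}.$$
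Here $P_{N-d}$ comes from the β-ensemble of size $N-d$ with the same $\theta$, and $\kappa_K$ is the residue of $\Gamma_K$ at 0. The first factor tends to $Z_\alpha^{-d}$ and the second to 1. The last tends to $e^{2dG_\alpha(z)}$ by (2.3). So $\rho^{(N)}\to\rho_\alpha$ pointwise.

The right side of (3.7) is $\sigma$-integrable, so it suffices to prove (3.7) for $\rho^{(N)}$ with $N$ large. In the real case $d\le2$, and the bound follows from (A.3), Lemma 2.2(a) and Jensen's inequality.

In the $p$-adic case, (A.3) and (2.2) give
$$\rho^{(N)}\le C\,\omega\,\frac{S_{N-d}}{S_N}\,\mathbb E\prod_j\langle X_j\rangle^{2d\theta},$$
where the $X_j$ are the coordinates $u,v$ of the smaller ensemble. Split $B_F(a+j\theta,b+j\theta)=x_j+y_j$ into the integrals over $\mathcal O$ and over its complement. Then $x_j\ge1$, while $y_j=\eta(1-a-b-2j\theta)$ increases with $j$ and exceeds $1/q$. Inserting $\langle u\rangle^{2d\theta}$ into the integral replaces $y_j$ by $y_{j+d}$. The variables $u$ therefore contribute the factor
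$$\frac{\prod_{j=0}^{N-d-1}(x_j+y_{j+d})}{\prod_{j=0}^{N-1}(x_j+y_j)}\le\frac{\prod_{j=0}^{N-d-1}(1+y_{j+d})}{\prod_{j=0}^{N-1}(1+y_j)}=\prod_{j=0}^{d-1}\frac1{1+y_j}\le(1+1/q)^{-d}.$$
By the same computation, the variables $v$ contribute at most 1. The remaining factor is $\Gamma_F((N-d)\theta)/\Gamma_F(\alpha)\le CN/(N-d)\le2Cd$ if $d<N$, and $1/\Gamma_F(\alpha)$ if $d=N$. ∎

*Proof of Theorem 1.1.* By Proposition 3.3 and Lemma 3.4, for every admissible $\alpha$,
$$\int\rho_\alpha\,d\sigma=\alpha,\qquad\int h\,\rho_\alpha\,d\sigma=\int_0^\alpha\bar\nu_{\alpha'}(h)\,d\alpha', \tag{3.8}$$
where $h$ is bounded, Borel and supported in some $K$. From (3.6),
$$\partial_\alpha\rho_\alpha=2d\,\gamma_\alpha\,\rho_\alpha,\qquad\gamma_\alpha:=L_\alpha-\tfrac12\partial_\alpha\log Z_\alpha. \tag{3.9}$$
We have $|\gamma_\alpha(z)|\le C+\log\langle z\rangle$. By (3.7), $|\partial_\alpha\rho_\alpha|$ is bounded, locally uniformly in $\alpha$, by $Cd^2(1+1/q)^{-d}$ times the weight $\omega$ of a slightly larger $\alpha$. With Lemma A.2 this gives the stated decay in $d$, and it allows us to differentiate (3.8) under the integral.

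By Proposition 3.3(ii) we find $\bar\nu_\alpha=(\partial_\alpha\rho_\alpha)\sigma$ for every $\alpha$, and this measure has total mass one. Hence a single $K$ carries all but an arbitrarily small part of the mass. The almost sure convergence then extends to all bounded Borel $h$.

Finally, $\gamma_\alpha(z)>0$ for large $|z|$ by Corollary 2.3, and $\sigma_K$-almost every point generates $K$. So by (3.9) each $K$ is generated by a positive proportion of the eigenvalues. ∎

**Remark 3.5.** Since $\partial_\alpha\log Z_\alpha=\mathbb E\log|B_2|$, the function $\gamma_\alpha$ is the Lyapunov exponent of the symmetrized matrix. For $F=\mathbb R$, (3.9) says that the real and non-real eigenvalues have Lebesgue densities $n_{\mathbb R}=4\gamma_\alpha R_\alpha$ and $n_{\mathbb C}=16\pi\gamma_\alpha R_\alpha^2$. Therefore
$$\gamma_\alpha(x)\,n_{\mathbb C}(x+i0)=\pi\,n_{\mathbb R}(x)^2,\qquad x\in\mathbb R\setminus\{0,1\}.$$

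### 3.1 Closed forms

*Proof of Theorem 1.2.* For $x\in F$ let
$$I(x)=\int_F|u|^{a+\alpha-1}|1-u|^{b+\alpha-1}|x-u|^{-\alpha}du=B_F(a+\alpha,b+\alpha)\,\Phi_\alpha(x).$$
Define $\Lambda$ as in part (b), for either kind of field. The reflection formula $\Gamma_F(r)\Gamma_F(1-r)=1$ gives
$$\rho_\alpha(x)=\Lambda\,|x|^{a-1}|1-x|^{b-1}I(x)^{-2}.$$
The substitution $u\mapsto1/u$ shows that $I_{a,b,c}(1/x)=|x|^\alpha I_{c,b,a}(x)$. So the map $x\mapsto1/x$ acts on the measure $\rho_\alpha(x)dx$ by exchanging $a$ and $c$. Likewise $x\mapsto1-x$ exchanges $a$ and $b$.

We have $I(0)=B_F(a,b+\alpha)$, and
$$I(x)-I(0)=|x|^a\int_F|t|^{a+\alpha-1}|1-xt|^{b+\alpha-1}\big(|1-t|^{-\alpha}-|t|^{-\alpha}\big)dt. \tag{3.10}$$
Without the factor containing $x$, this integral equals $B_F(a+\alpha,1-\alpha)$. To see this, continue the Beta integral analytically from $-\alpha<a<0$, noting that $\int_{|t|>1}|t|^{a-1}dt$ continues to $-\int_{|t|\le1}|t|^{a-1}dt$.

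*Part (b).* The bracket in (3.10) vanishes unless $|t|<1$ or $|1-t|<1$. If $|1-x|=1$, then $|1-xt|=1$ for such $t$. Hence
$$I(x)=B_F(a,b+\alpha)+B_F(a+\alpha,1-\alpha)|x|^a\qquad\text{when }|1-x|=1.$$
By (A.1) and $\eta(a)+\eta(-a)=q^{-1}-1$, the two coefficients add up to $I_0$. Now integrate $\rho_\alpha\,d\sigma$ over the set $|x|=|1-x|=1$ and over the spheres $|x|=q^{-k}$, $k\ge1$. The two symmetries give the contributions of $|1-x|<1$ and $|x|>1$. The total is (1.5).

*Part (a).* On $(0,1)$, $I$ is a sum of four convergent Euler integrals. Each solves the hypergeometric equation with parameters $(\alpha,\alpha+c;1-a)$. In (3.10) the region $|xt|>1/2$ contributes $O(x)$, and dominated convergence applies to the rest. So $I(x)=I(0)+(B_{\mathbb R}(a+\alpha,1-\alpha)+o(1))x^a$ as $x\downarrow0$. This proves $\Phi_\alpha=U+V$ on $(0,1)$.

The product of $Z_\alpha$ and the prefactors of $U$ and $V$ is $\Gamma_{\mathbb R}(a)\Gamma_{\mathbb R}(-a)=-(2\pi/a)\cot\hat a$. The Wronskian of the equation is proportional to $x^{a-1}(1-x)^{b-1}$. It follows that
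$$T:=-2\tan\hat a\,\frac{V}{U+V}\qquad\text{satisfies}\qquad T'=4\pi R_\alpha\ \text{ on }(0,1).$$
Here $T(0)=0$. To evaluate $T(1)$, use Gauss's formula for ${}_2F_1$ at 1 and $I(1)=B_{\mathbb R}(a+\alpha,b)$. This gives
$$\int_{(0,1)}\rho_\alpha\,d\sigma=\frac{T(1)}{2\pi}=\frac{\sin\hat\alpha\,\cos(\hat a+\hat b+\hat\alpha)}{\pi\cos\hat a\cos\hat b}=\frac1{2\pi}\Big(\frac{\cos\hat c}{\cos\hat a\cos\hat b}-\tan\hat a-\tan\hat b\Big).$$
The symmetries give the other two intervals, and so
$$\int_{\mathbb R}\rho_\alpha\,d\sigma=\frac1{2\pi}\Big(\frac{\cos^2\hat a+\cos^2\hat b+\cos^2\hat c}{\cos\hat a\cos\hat b\cos\hat c}-2\tan\hat a-2\tan\hat b-2\tan\hat c\Big).$$
Applying $\partial_\alpha=-2\partial_c$, we get
$$1-\bar\nu_\alpha(\mathbb R)=\frac{\sin\hat c\,\big(\cos(\hat a+\hat b)-\sin\hat c\big)\big(\cos(\hat a-\hat b)-\sin\hat c\big)}{2\cos\hat a\,\cos\hat b\,\cos^2\hat c}.$$
Since $\sin\hat c=\cos(\hat a+\hat b+2\hat\alpha)$, this is (1.3).

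For (1.4), note that (3.5) and (3.8) give $\Delta G_\alpha=2\pi\rho_\alpha\sigma$ as distributions. Thus $\chi=4\pi R_\alpha$, which is continuous and positive on $\mathbb C\setminus\{0,1\}$, satisfies there
$$\Delta\log\chi=\chi^2+2\chi\,\delta_{\mathbb R},$$
where $\delta_{\mathbb R}$ is Lebesgue measure on the real axis. Near a point of $(0,1)$, the function $\tilde\chi=|T'|/(1-|\operatorname{Im}T|)$ satisfies the same equation and agrees with $\chi$ on the axis.

For $g=\log(\chi/\tilde\chi)$ the singular terms cancel, leaving $|\Delta g|\le C|g|$. So $g$ is $C^1$. It is even in $\operatorname{Im}z$ and zero on the axis, hence its gradient also vanishes there. Therefore $g1_{\operatorname{Im}z>0}$ satisfies the same inequality. By Carleman's theorem [4], an $H^2_{\rm loc}$ solution of this inequality in a disc that vanishes on a nonempty open set is zero. Hence $\chi=\tilde\chi$ locally, which for $\operatorname{Im}z>0$ reads
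$$\Phi_\alpha=|U+V|^2(1-\operatorname{Im}T).$$
This is (1.4) on an open set. Both sides of (1.4) are real analytic in the upper half-plane, the left side by analytic elliptic regularity. So it holds throughout. ∎

### 3.2 Limits of the parameters

For $\alpha,c>0$ the α-ensemble is still defined when $a$ or $b$ vanishes. By Proposition 3.3(ii) with $h=1_{\mathbb R}$, formula (1.3) remains valid there.

For $a=b=0$ all the variables have the law $\mathrm{Beta}_{\mathbb R}(\alpha,\alpha)$, and the proportion of non-real eigenvalues converges almost surely to
$$\frac12\cos(\pi\alpha)\,\tan^2\frac{\pi\alpha}2,\qquad0<\alpha<\tfrac12.$$
At $\alpha=1/3$ this equals $1/12$.

## 4 An application to general random Jacobi matrices

In Lemma 3.2 the β-ensemble serves only as a reference measure. We can therefore use it for matrices that are not exactly solvable.

**Theorem 4.1.** *Consider a tridiagonal matrix over $F$. Suppose that its diagonal entries $A_n$ and off-diagonal products $B_n$ form two independent i.i.d. sequences of regular variables.*

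*(a) For each $K$ and each Borel set $E\subset K$, the proportion of eigenvalues in $E$ converges almost surely to a constant $\bar\nu(E)$. The measure $\bar\nu$ is absolutely continuous with respect to $\sigma$. In particular, for $F=\mathbb R$ the proportion of real eigenvalues converges, and*
$$\bar\nu=n_{\mathbb R}(x)\,dx+n_{\mathbb C}(x+iy)\,dx\,dy,\qquad n_{\mathbb R}\in L^1(\mathbb R),\quad n_{\mathbb C}\in L^1(\mathbb C).$$

*(b) If, in addition, the density of $A_1$ is bounded below by a positive constant on some ball and $0$ belongs to the support of $B_1$, then $\bar\nu(F)>0$.*

Both parts apply when all entries on the three diagonals are independent standard Gaussians, or independent and uniform on $\mathbb Z_p$. In the $p$-adic case we do not claim that $\bar\nu$ has total mass one in this generality.

*Proof.* Part (a) is contained in Proposition 3.3.

For (b) we use Furstenberg's theorem over a local field [3, Chapter 4]. It concerns i.i.d. matrices $g\in GL_2(F)$ such that $\log^+\|g^{\pm1}\|$ are integrable. If their support preserves no finite union of lines and is unbounded in $PGL_2(F)$, then the top Lyapunov exponent exceeds $\frac12\mathbb E\log|\det g|$.

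For $x\in F$, the transfer matrices $\left(\begin{smallmatrix}x-A_n&-B_{n-1}\\1&0\end{smallmatrix}\right)$ meet these conditions, because $A_n$ has no atoms and $B_n$ can be arbitrarily small. Write $P_{[m,n]}$ for the characteristic polynomial of the block of sites $m,\dots,n$. The entries of a product of transfer matrices are such polynomials, up to a single factor $-B_0$. So the top exponent is $L(x)$, and
$$2L(x)>\mathbb E\log|B_1|,\qquad x\in F\setminus\{0,1\}. \tag{4.1}$$

Conjugate the matrix to the symmetric one with off-diagonal entries $\sqrt{B_k}\in\bar F$, and fix $1<n<N$. Let $\psi$ satisfy $\psi_n=1$ and the eigenvalue equation at $x$ at every site except $n$. It is uniquely defined for all but finitely many $x$. For $m>n$,
$$\psi_m^2=B_n\cdots B_{m-1}\Big(\frac{P_{[m+1,N]}(x)}{P_{[n+1,N]}(x)}\Big)^2,$$
and the mirror formula holds for $m<n$.

Put $\Sigma(x)=\sqrt{B_{n-1}}\,\psi_{n-1}+\sqrt{B_n}\,\psi_{n+1}$. This is a rational function over $F$ that does not involve $A_n$. Differentiating the resolvents of the two side blocks gives $-\Sigma'=\sum_{m\ne n}\psi_m^2$. The vector $\psi$ is an eigenvector exactly when $A_n=x-\Sigma(x)$.

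Let the density $\varphi$ of $A_1$ be at least $\varphi_0>0$ on a ball of radius $2r$, and let $D$ be the concentric ball of radius $r$. Call $x$ *centred at $n$* if
$$|\Sigma(x)|\le r\qquad\text{and}\qquad\sum_{m\ne n}|\psi_m|^2\le\tfrac12.$$
Eigenvectors are unique up to a scalar, so an eigenvalue is centred at no more than one site. By the change of variables $A_n=x-\Sigma(x)$, as in the Kac–Rice formula, the expected number of eigenvalues in $D$ centred at $n$ is
$$\mathbb E\int_D1_{\{x\text{ centred at }n\}}\,\varphi(x-\Sigma)\,|1-\Sigma'|\,dx\ \ge\ \frac{\varphi_0}2\int_D\mathbb P(x\text{ is centred at }n)\,dx. \tag{4.2}$$

Fix $x\ne0,1$. By Lemma 2.2(c), for $m>n$,
$$\frac{|\psi_m|^2}{|B_n|}=\frac{|B_{n+1}\cdots B_{m-1}|}{|P_{[n+1,m]}(x)|^2}\,e^{\delta_m},\qquad\|\delta_m\|_4\le C.$$
As a sequence indexed by $m-n$, the fraction on the right has a law that does not depend on $n$ or $N$. By (4.1) and Corollary 2.3 it almost surely decays exponentially. By Markov's inequality, $\sup_m|\delta_m|/\sqrt{m-n}$ is tight, uniformly in $n$ and $N$.

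Hence $|B_n|^{-1}\sum_{m>n}|\psi_m|^2$ is uniformly tight, and so is the corresponding sum on the left. Both are independent of $(B_{n-1},B_n)$. These two variables are arbitrarily small with positive probability, so
$$\inf_{n,N}\mathbb P(x\text{ is centred at }n)>0.$$
Summing (4.2) over $n$ gives $\liminf_N\mathbb E\,\nu^{(N)}(F)>0$. ∎

## Appendix A. Gamma functions and integrals over local fields

Fix an additive character of $F$: $e^{2\pi ix}$ on $\mathbb R$, or one with conductor $\mathcal O$. On $K$, or on a product of such fields, compose it with the trace. In a basis $(e_i)$ the self-dual measure is $d_Kw=|\det\operatorname{Tr}(e_ie_j)|^{1/2}\prod dx_i$.

Write $\mathrm N$ for the norm to $F$. The local functional equation [22] states that, for Schwartz–Bruhat functions $\Psi$ and $0<r<1$,
$$\int\hat\Psi(w)\,|\mathrm Nw|^{r-1}d_Kw=\Gamma_K(r)\int\Psi(w)\,|\mathrm Nw|^{-r}d_Kw.$$
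The factors are
$$\Gamma_{\mathbb R}(r)=\frac{2\,\Gamma(r)}{(2\pi)^{r}}\cos\frac{\pi r}2,\qquad\Gamma_{\mathbb C}(r)=\frac{(2\pi)^{1-2r}\,\Gamma(r)}{\Gamma(1-r)},\qquad\Gamma_K(r)=|D_K|^{\frac12-r}\,\frac{1-q_K^{r-1}}{1-q_K^{-r}},$$
the last in the $p$-adic case. The formula for $B_F$ in the introduction is classical [12]. In the $p$-adic case, direct integration also gives
$$B_F(r,r')=\frac{q-2}q+\eta(r)+\eta(r')+\eta(1-r-r'). \tag{A.1}$$

Let $\kappa_K=\lim_{r\to0}r\Gamma_K(r)$, so that $\sigma_K=\kappa_K\,d_Kz$. The Jacobian from the roots of a polynomial to its coefficients is a Vandermonde determinant. Hence, locally on the set of generators of $K$,
$$\kappa_K\,|\operatorname{disc}f_z|^{-1/2}\,df_z=d\sigma_K(z). \tag{A.2}$$
Each irreducible polynomial of degree $d$ arises from $d$ points $z\in\bar F$.

For $0<\theta<1/2$ and $K=F(z)$ we also have, with $q=1$ in the real case,
$$\theta\,\Gamma_K(\theta)\,|\operatorname{disc}f_z|^\theta\le\kappa_K\,q^{d\theta}\,\langle z\rangle^{2\theta d(d-1)}. \tag{A.3}$$
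The real case follows from $\Gamma(1+\theta)\le1\le\Gamma(1-\theta)$. In the $p$-adic case, one of $z$ and $1/z$ is integral, so $|\operatorname{disc}f_z|\le|D_K|\langle z\rangle^{2d(d-1)}$. Combine this with $1-q_K^{-\theta}\ge q_K^{-\theta}\,\theta\log q_K$ and $q_K\le q^d$.

For $f=1$ the next identity is the Dirichlet integral behind [11]; see [19] for its complex version.

**Lemma A.1.** *Let $P$ be monic and squarefree of degree $N$, and write $\mathcal A=F[x]/(P)=\prod_iK_i$. Let $f$ be coprime to $P$ and let $0<N\theta<1$. Integrating over monic $Q$ of degree $N-1$,*
$$\int\big|\operatorname{Tr}(fQ/P')\big|^{-N\theta}|\operatorname{Res}(P,Q)|^{\theta-1}dQ=|\operatorname{Res}(P,f)|^{-\theta}\,|\operatorname{disc}P|^{\theta-\frac12}\,\frac{\prod_i\Gamma_{K_i}(\theta)}{\Gamma_F(N\theta)}.$$

*Proof.* Let $\phi$ be $e^{-\pi t^2}$ or $1_{\mathcal O}$, and let $\xi\in F$ have density $\phi$. We evaluate
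$$\mathcal J=\int_{\mathcal A}\phi(\operatorname{Tr}(fw))\,|\mathrm Nw|^{\theta-1}d_{\mathcal A}w$$
in two ways.

First write $w=tQ/P'$ with $t\in F$. Then $d_{\mathcal A}w=|\operatorname{disc}P|^{-1/2}|t|^{N-1}dt\,dQ$ and $|\mathrm Nw|=|t|^N|\operatorname{Res}(P,Q)|/|\operatorname{disc}P|$. Integrating in $t$, we find that $\mathcal J$ equals the left side of the lemma multiplied by
$$|\operatorname{disc}P|^{\frac12-\theta}\,\Gamma_F(N\theta)\,\mathbb E|\xi|^{-N\theta}.$$

For the second evaluation, the substitution $w\mapsto w/f$ produces the factor $|\operatorname{Res}(P,f)|^{-\theta}$ and reduces us to $f=1$. Let $\xi'\in\mathcal A$ be independent of $\xi$, with a density $\Psi$ that is centred Gaussian, or uniform on a lattice. For $\epsilon\in F^\times$, the density of $\xi+\epsilon\xi'$ has Fourier transform $\phi(\operatorname{Tr}w)\hat\Psi(\epsilon w)$. The functional equation gives
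$$\int\phi(\operatorname{Tr}w)\,\hat\Psi(\epsilon w)\,|\mathrm Nw|^{\theta-1}d_{\mathcal A}w=\prod_i\Gamma_{K_i}(\theta)\ \mathbb E\,|\mathrm N(\xi+\epsilon\xi')|^{-\theta}.$$
As $\epsilon\to0$, the left side increases to $\mathcal J$. The expectation on the right tends to $\mathbb E|\xi|^{-N\theta}$ by uniform integrability. Indeed, for $\theta<\theta'<1/N$, Hölder's inequality bounds the moment of order $-\theta'$ by $\sup_{\zeta\in\bar F}\mathbb E|\xi+\zeta|^{-N\theta'}<\infty$. Equating the two evaluations proves the lemma. ∎

**Lemma A.2.** *Under (1.1), the points of degree $d$ have $\omega\sigma$-measure at most $Cd$. In the $p$-adic case, those lying in a disc of $\bar F$ of radius $r<1$ have measure at most $Cd\,r^{d\min(a,b)}$.*

*Proof.* In the real case $\omega$ is integrable on $\mathbb R$ and on $\mathbb C$, because $a,b,c>0$.

In the $p$-adic case let $[K:F]=d$, and for the moment give $\mathcal O_K$ mass one. The integral of $|z|^{d(a-1)}$ over a ball of volume $v$ is at most $v^a/a$, and the same holds at 1 with $b$. Outside the open unit discs at 0 and 1 we have $\omega\le1$, and $\int_{|z|>1}\omega\le1/c$. A disc of radius $r$ meets $K$ in a set of volume at most $r^d$, which is empty or a ball. So the two integrals over $K$ are at most $C$ and $Cr^{d\min(a,b)}$, uniformly in $K$.

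Since $\sigma_K(\mathcal O_K)\le|D_K|$, it remains to sum the discriminants. Serre's mass formula [20] states that $\sum|D_K|=e\,q^{1-e}$, the sum being over the totally ramified $K\subset\bar F$ of degree $e$. Applying it over each unramified extension of $F$ gives
$$\sum_{[K:F]=d}|D_K|=\sum_{e\mid d}e\,q^{d/e-d}\le2d.\qquad∎$$

## References

[1] G. Akemann, F. Mezzadri, P. Päßler, H. Taylor, *Logarithmic spectral distribution of a non-Hermitian β-ensemble*, arXiv:2504.12120.

[2] A. Amir, N. Hatano, D. R. Nelson, *Non-Hermitian localization in biological networks*, Phys. Rev. E 93 (2016).

[3] Y. Benoist, J.-F. Quint, *Random Walks on Reductive Groups*, Springer, 2016.

[4] T. Carleman, *Sur un problème d'unicité pour les systèmes d'équations aux dérivées partielles à deux variables indépendantes*, Ark. Mat. Astr. Fys. 26B (1939).

[5] X. Caruso, *Where are the zeroes of a random p-adic polynomial?*, Forum Math. Sigma 10 (2022).

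[6] B. Derrida, J. L. Jacobsen, R. Zeitak, *Lyapunov exponent and density of states of a one-dimensional non-Hermitian Schrödinger equation*, J. Stat. Phys. 98 (2000).

[7] I. Dumitriu, A. Edelman, *Matrix models for beta ensembles*, J. Math. Phys. 43 (2002).

[8] A. Edelman, E. Kostlan, M. Shub, *How many eigenvalues of a random matrix are real?*, J. Amer. Math. Soc. 7 (1994).

[9] A. Edelman, B. D. Sutton, *The beta-Jacobi matrix model, the CS decomposition, and generalized singular value problems*, Found. Comput. Math. 8 (2008).

[10] J. Feinberg, A. Zee, *Non-Hermitian localization and delocalization*, Phys. Rev. E 59 (1999).

[11] Z. Fu, Y. Zhu, *Selberg integral over local fields*, Forum Math. 31 (2019).

[12] I. M. Gelfand, M. I. Graev, I. I. Piatetski-Shapiro, *Representation Theory and Automorphic Functions*, Saunders, 1969.

[13] I. Ya. Goldsheid, B. A. Khoruzhenko, *The Thouless formula for random non-Hermitian Jacobi matrices*, Israel J. Math. 148 (2005).

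[14] A. Guionnet, R. Memin, *Large deviations for Gibbs ensembles of the classical Toda chain*, Electron. J. Probab. 27 (2022).

[15] R. Killip, I. Nenciu, *Matrix models for circular ensembles*, Int. Math. Res. Not. (2004).

[16] G. Mazzuca, *On the mean density of states of some matrices related to the beta ensembles and an application to the Toda lattice*, arXiv:2008.04604.

[17] F. Mezzadri, H. Taylor, *A matrix model of a non-Hermitian β-ensemble*, arXiv:2305.13184.

[18] F. Nakano, H. D. Trinh, K. D. Trinh, *Classical beta ensembles and related eigenvalues processes at high temperature and the Markov–Krein transform*, arXiv:2412.01015.

[19] Yu. A. Neretin, *On the Dotsenko–Fateev complex twin of the Selberg integral and its extensions*, arXiv:2212.09112.

[20] J.-P. Serre, *Une « formule de masse » pour les extensions totalement ramifiées de degré donné d'un corps local*, C. R. Acad. Sci. Paris 286 (1978).

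[21] H. Spohn, *Generalized Gibbs ensembles of the classical Toda chain*, J. Stat. Phys. 180 (2020).

[22] J. Tate, *Fourier analysis in number fields and Hecke's zeta-functions*, in Algebraic Number Theory (J. W. S. Cassels and A. Fröhlich, eds.), 1967.
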